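# Sharp cost of Stackelberg exact controllability for nonlocal parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of the leader control for a linear heat equation whose integral kernel is bounded by $M\exp(-\sigma/\min(t,T-t)^m)$, as $M\to\infty$. The follower acts in the interior or on the boundary, with any price $\mu>0$, and its observation region meets the region of the leader. For $m>1$, or for $m=1$ and $\sigma$ large, we prove that the cost is at most $\exp\big(CM^{1/(2m)}(\log M)^{1/(2m^2)}\big)$. Symmetric kernels of rank at most two show that this is optimal, logarithm included, in balls and spherical shells of dimension at least two when the controls stay away from the outer sphere. For $m>1$, the worst cost is at least $\exp\big(c(\log M)^{1/(m-1)}\big)$ whenever an open part of the domain carries no control. This second rate is then exact in dimension one, and also when the leader's region and the observation region both contain a neighbourhood of the boundary. For the decay $m=4$ used by Djomegne and Kenne, the two exponents are $M^{1/8}(\log M)^{1/32}$ and $(\log M)^{1/3}$.

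**2010 Mathematics Subject Classification.** 35K05; 49J20; 93B05; 93B07.

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^N$ is a smooth, bounded, connected open set, $T>0$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We fix open subsets $\omega,\mathcal O,\mathcal O_d$ of $\Omega$ with $\omega\neq\emptyset$ and $\omega\cap\mathcal O=\emptyset$. We also fix an open set $\Gamma\subset\partial\Omega$ and a nonnegative function $\mathbf 1_\Gamma\in C^2(\partial\Omega)$ vanishing outside $\Gamma$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and controls carry their $L^2$ norms.

To a real kernel $K\in L^\infty(Q\times\Omega)$ we associate the operators $\mathbf K(t)z=\int_\Omega K(t,\cdot,\theta)z(\theta)\,d\theta$ and the system

$$
\begin{cases}
z_t-\Delta z+\mathbf Kz=f\chi_\omega+v_1\chi_{\mathcal O}&\text{in }Q,\\
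z=v_2\mathbf 1_\Gamma&\text{on }\Sigma,\\
z(0)=z^0&\text{in }\Omega .
\end{cases}\tag{1.1}
$$

Here $z$ is the difference between the state and a prescribed uncontrolled trajectory. The leader is $f\in L^2((0,T)\times\omega)$ and the follower is
$$v=(v_1,v_2)\in\mathcal U:=L^2((0,T)\times\mathcal O)\times L^2((0,T)\times\Gamma).$$
The choices $\Gamma=\emptyset$ and $\mathcal O=\emptyset$ give the two linear systems of Djomegne and Kenne [7]. If both sets are empty, there is a single control.

Given $\mu>0$ and $z_d\in L^2((0,T)\times\mathcal O_d)$, the Stackelberg strategy has two stages.

1. For each $f$, the follower plays the minimizer $\hat v$ of
$$J(f;v)=\frac12\int_0^T\!\!\int_{\mathcal O_d}|z-z_d|^2\,dx\,dt+\frac\mu2\|v\|_{\mathcal U}^2 .$$
2. Knowing this response, the leader chooses $f$ so that
$$z(T)=0.\tag{1.2}$$

This strategy was brought to PDEs by Lions [18]. Its exact controllability version was developed in [2], and in [3] for boundary controls. For nonlocal heat equations with one control and a time-independent kernel, null controllability was obtained in [10] under an analyticity assumption; see [22] for a recent treatment based on the Fattorini–Hautus test.

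For time-dependent kernels, Biccari and Hernández-Santamaría [4] introduced an exponential decay condition at both ends of $(0,T)$. In [7] it takes the form
$$\mathcal K:=\sup_{t,x}\ e^{\sigma^-/l(t)^4}\int_\Omega|K(t,x,\theta)|\,d\theta<\infty,\tag{1.3}$$
where $\sigma^->0$ and $l$ is positive on $(0,T)$ and equals $\min(t,T-t)$ near the endpoints. Under (1.3), for $\mu$ large and $\omega\cap\mathcal O_d\ne\emptyset$, the main theorems of [7] assert that (1.2) can be achieved. The energy estimates used there give constants that are exponential in $\|K\|_\infty$.

We ask how small the leader control can be made when the kernel is large. For a local potential $a$, the observability constant contains the factor $\exp(C\|a\|_\infty^{2/3})$ [11], and Duyckaerts, Zhang and Zuazua [8] proved that $2/3$ is optimal for systems in even dimension. For kernels, the only explicit bound we know is $\exp(C\mathcal K^{2/3})$, stated in [4] for one control and the weight $e^{\sigma^-/(t(T-t))}$. Cardona, Chorfi, Et-tahri and Maniar [5] pointed out that its proof rests on a false inequality between weights. That inequality is also used in [7], and we rely on no result of [4] or [7]. We know of no earlier lower bound in terms of $\mathcal K$.

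### 1.1 Main results

Fix $m\ge1$ and $\sigma>0$. For $M>1$, let $\mathcal A_M$ be the set of kernels $K\in L^\infty(Q\times\Omega)$ such that, for almost every $t$,
$$\|\mathbf K(t)\|_{\mathcal L(L^2(\Omega))}\le\kappa(t):=M\exp\Big(-\frac{\sigma}{\min(t,T-t)^m}\Big).$$
Taking $z_d=0$, define the cost of the leader and its worst value by
$$\mathcal C(K)=\sup_{\|z^0\|\le1}\inf\{\|f\|:\ (1.2)\text{ holds with }v=\hat v\},\qquad \mathcal C_M=\sup_{K\in\mathcal A_M}\mathcal C(K).$$
Two rates will appear:
$$\Phi(M)=M^{\frac1{2m}}(\log M)^{\frac1{2m^2}},\qquad \Psi(M)=(\log M)^{\frac1{m-1}}\quad(m>1).$$
We write $\omega_d=\omega\cap\mathcal O_d$ and single out the geometric condition
$$N=1,\quad\text{or}\quad \omega_d\supset\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\epsilon\}\ \text{ for some }\epsilon>0.\tag{1.4}$$
The positive constants $c,C$ may depend on the geometry and on $T,\mu,m,\sigma$, but never on $M$ or $K$. The notation $a\asymp b$ means $cb\le a\le Cb$.

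**Theorem 1.1.** *Assume that $\omega_d\ne\emptyset$ and $\mu>0$. Suppose that $m>1$, or that $m=1$ and $\sigma\ge\sigma_0$, where $\sigma_0$ depends only on the geometry and on $\mu$. There is a weight $\varpi(t)=e^{C/(T-t)}$ with the following property. For all large $M$, all $K\in\mathcal A_M$, all $z^0\in L^2(\Omega)$ and all $z_d$ with $\varpi z_d\in L^2((0,T)\times\mathcal O_d)$, some leader control achieves (1.2) and satisfies*
$$\|f\|\le e^{C\Phi(M)}\big(\|z^0\|+\|\varpi z_d\|_{L^2((0,T)\times\mathcal O_d)}\big).$$
*If $m>1$ and (1.4) holds, then $\Phi$ can be replaced by $\Psi$.*

The next two results show that neither rate can be improved. They hold for every $\mu>0$, $\sigma>0$ and $\mathcal O_d$.

**Theorem 1.2.** *Let $N\ge2$ and $m\ge1$. Assume that, for some $r_0\in(0,1)$,*
$$\{r_0<|x|<1\}\subset\Omega\subset\{|x|<1\},\qquad \omega\cup\mathcal O\cup\Gamma\subset\{|x|\le r_0\}.$$
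*For every large $M$ there is a kernel $K\in\mathcal A_M$ with $\mathcal C(K)\ge e^{c\Phi(M)}$. It is symmetric in $(x,\theta)$, has rank at most two at each time, vanishes near $t=0$ and $t=T$, and satisfies $|K(t,x,\theta)|\le\kappa(t)/|\Omega|$.*

**Theorem 1.3.** *Let $N\ge1$ and $m>1$, and assume that $\Omega\not\subset\overline{\omega\cup\mathcal O}$. For every large $M$ there is a kernel $K\in\mathcal A_M$, with the same four properties, such that $\mathcal C(K)\ge e^{c\Psi(M)}$.*

Take $m=4$ and $\sigma=\sigma^-$. By Schur's test, a symmetric kernel satisfying (1.3) belongs to $\mathcal A_{C\mathcal K}$. Conversely, the kernels of Theorems 1.2 and 1.3 satisfy (1.3) with $\mathcal K\le CM$. Hence, if $\omega_d\neq\emptyset$ and $\Omega\not\subset\overline{\omega\cup\mathcal O}$, the worst cost among symmetric kernels in the setting of [7] behaves as follows for large $\mathcal K$.

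| Geometry | Logarithm of the worst cost |
|---|---|
| as in Theorem 1.2 | $\asymp\mathcal K^{1/8}(\log\mathcal K)^{1/32}$ |
| condition (1.4) | $\asymp(\log\mathcal K)^{1/3}$ |
| any other | between these two rates |

In the same ball, moving the control regions can thus change the cost from stretched exponential to less than every positive power of $\mathcal K$. For $m=1$ and $\sigma\geq\sigma_0$, the exponent $\mathcal K^{2/3}$ of [4] is replaced, for symmetric kernels, by the optimal $\sqrt{\mathcal K\log\mathcal K}$. We do not determine the exact rate in the remaining geometries, and we treat only linear equations.

**Remark 1.** The rate $\Phi$ has a simple heuristic explanation. Up to a small time $\tau$ the kernel has size about $e^{-\sigma/\tau^m}$. At cost $e^{C/\tau}$ one can therefore remove the frequencies below $k\sim\tau^{-m}$. The state then decays like $e^{-k^2t}$ until the kernel becomes large, at $t\sim(\log M)^{-1/m}$. This decay compensates the later growth $e^{MT}$ when $1/\tau\sim\Phi(M)$.

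Section 2 contains the analysis of the follower's problem, the Carleman and observability inequalities, and the proof of Theorem 1.1. The kernels of Theorems 1.2 and 1.3 are constructed in Section 3.

## 2 Exact controllability and upper bounds for the cost

### 2.1 Characterization of the optimal control

Let
$$\mathcal H=\{\rho\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)):\rho=0\text{ on }\Sigma\},$$
and set $B^*\rho=(\rho|_{\mathcal O},-\mathbf 1_\Gamma\partial_\nu\rho|_\Gamma)$. We write $W$ for the energy space $L^2(H^1_0)\cap H^1(H^{-1})$ over the time interval in use.

System (1.1) has a unique solution by transposition, $z\in L^2(Q)\cap C([0,T];H^{-1}(\Omega))$, which depends continuously on the data. For $\rho\in\mathcal H$ and $t\le T$ it satisfies
$$\langle z(t),\rho(t)\rangle=\langle z^0,\rho(0)\rangle+\int_0^t\Big(\langle z,\rho_t+\Delta\rho-\mathbf K^*\rho\rangle+\langle f\chi_\omega,\rho\rangle+(v,B^*\rho)\Big)ds.\tag{2.1}$$

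Let $\mathcal Sv$ be the restriction to $(0,T)\times\mathcal O_d$ of the solution with $z^0=0$ and $f=0$. By (2.1), $\mathcal S^*h=B^*p$, where $p\in\mathcal H$ solves $-p_t-\Delta p+\mathbf K^*p=h\chi_{\mathcal O_d}$ with $p(T)=0$. The functional $J(f;\cdot)$ is continuous, coercive and strictly convex. Its unique minimizer is characterized by
$$\mu\hat v+\mathcal S^*(z-z_d)=0.\tag{2.2}$$

For $\rho^T\in H^1_0(\Omega)$, consider the adjoint system
$$
\begin{cases}
-\rho_t-\Delta\rho+\mathbf K^*\rho=\psi\chi_{\mathcal O_d},\qquad \psi_t-\Delta\psi+\mathbf K\psi=-\mu^{-1}\rho\chi_{\mathcal O}&\text{in }Q,\\
\rho=0,\qquad \psi=\mu^{-1}\mathbf 1_\Gamma^2\,\partial_\nu\rho&\text{on }\Sigma,\\
\rho(T)=\rho^T,\qquad\psi(0)=0&\text{in }\Omega.
\end{cases}\tag{2.3}
$$

**Proposition 2.1.** *For every $\mu>0$, system (2.3) has a unique solution in $\mathcal H\times L^2(Q)$. If $z$ is the state associated with $(f,\hat v)$, then*
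$$\langle z(T),\rho^T\rangle=\langle z^0,\rho(0)\rangle+\int_0^T\!\!\int_\omega f\rho-\int_0^T\!\!\int_{\mathcal O_d}z_d\psi.\tag{2.4}$$
*Moreover, for every $t\le T$,*
$$E(t):=\int_0^t\Big(\|\psi\|^2_{L^2(\mathcal O_d)}+\frac1\mu\|B^*\rho\|^2\Big)ds=-\langle\psi(t),\rho(t)\rangle.\tag{2.5}$$

**Proof.** The function $\psi$ is the state produced by the follower control $v'=-\mu^{-1}B^*\rho$. Let $\rho^0$ solve the first equation of (2.3) with no source and final datum $\rho^T$. Then (2.3) is equivalent to $(\mu+\mathcal S^*\mathcal S)v'=-B^*\rho^0$, which has a unique solution.

By (2.2), $(\hat v,B^*\rho)_{\mathcal U}=-\mu(\hat v,v')_{\mathcal U}=\int_0^T\!\int_{\mathcal O_d}(z-z_d)\psi$. Inserting this in (2.1) gives (2.4). Applying (2.1) to $\psi$ gives (2.5). ∎

From now until the end of Section 2 we assume $\omega_d\neq\emptyset$. Choose nonempty open sets $\omega'\Subset\omega''\Subset\omega_d$ and a vector field $X\in C^2(\overline\Omega)$ with $X=\mathbf 1_\Gamma^2\nu$ on $\partial\Omega$ and $X=0$ in $\omega''$. Put
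$$\psi_2=\mu^{-1}\operatorname{div}(X\rho),\qquad\psi_1=\psi-\psi_2 .$$
The function $\psi_2$ belongs to $L^2(H^1)\cap C(L^2)$ and has the same boundary values as $\psi$. Hence $\psi_1$ is the solution in $W$ of
$$(\partial_t-\Delta)\psi_1=-\mathbf K\psi-\mu^{-1}\rho\chi_{\mathcal O}-\mu^{-1}\operatorname{div}\big((\partial_t-\Delta)(X\rho)\big)\tag{2.6}$$
with initial value $-\psi_2(0)$. In particular $\psi\in C([0,T];L^2(\Omega))$.

### 2.2 Carleman inequalities

Let $\eta^0\in C^2(\overline\Omega)$ be positive in $\Omega$, zero on $\partial\Omega$, and without critical points in $\overline\Omega\setminus\omega'$ [12]. For $0<h\le1$ and $s=s_0h$, define on $(0,h)\times\Omega$
$$\alpha=\frac{e^{4\lambda\|\eta^0\|_\infty}-e^{\lambda(2\|\eta^0\|_\infty+\eta^0)}}{t(h-t)},\qquad \varphi=\frac{s\,e^{\lambda(2\|\eta^0\|_\infty+\eta^0)}}{t(h-t)},\qquad [q]_j=\int_0^h\!\!\int_\Omega e^{-2s\alpha}\varphi^j|q|^2 .$$
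For $s_0,\lambda\ge1$ we have $\varphi\ge s_0$, $|\varphi_t|+|s\alpha_t|\le2\varphi^2$, $|\nabla\varphi|\le C\lambda\varphi$ and $|\Delta\varphi|\le C\lambda^2\varphi$.

We use the estimates of Fursikov–Imanuvilov [12] and Imanuvilov–Yamamoto [13], with the dependence on the parameters given in [9, Lemmas 1.3 and 2.1].

**Lemma 2.1.** *There are $C$ and $\lambda_1$, depending only on $\Omega$ and $\omega'$, such that the following holds for $\lambda\ge\lambda_1$, $s_0\ge s_1(\lambda)$ and $0<h\le1$. If $q\in H^1(L^2)\cap L^2(H^2\cap H_0^1)$, then*
$$[q_t]_{-1}+[\Delta q]_{-1}+\lambda^2[\nabla q]_1+\lambda^4[q]_3\le C\big([q_t+\Delta q]_0+\lambda^4[q\chi_{\omega'}]_3\big).\tag{2.7}$$
*If $q\in W$ and $q_t-\Delta q=F_0+\operatorname{div}F$ with $F_0,F\in L^2$, then*
$$\lambda^2[\nabla q]_1+\lambda^4[q]_3\le C\big([F_0]_0+\lambda^2[F]_2+\lambda^4[q\chi_{\omega'}]_3\big).\tag{2.8}$$

We apply them on short intervals, leaving the nonlocal terms on the right-hand side.

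**Proposition 2.2.** *There is $C_1>0$, depending only on the geometry and on $\mu$, with the following property. If $I\subset(0,T)$ is an interval of length $h\le1$ and $I'$ is its middle half, then every solution of (2.3) satisfies*
$$\|(\rho,\psi)\|_{L^2(I'\times\Omega)}\le e^{C_1/h}\Big(\|\rho\|_{L^2(I\times\omega)}+\|(\mathbf K^*\rho,\mathbf K\psi)\|_{L^2(I\times\Omega)}\Big).$$

**Proof.** Translate $I$ to $(0,h)$.

**Step 1.** In this step $C$ does not depend on $\lambda$. Set
$$\mathcal M(\rho)=[\rho_t]_2+[\Delta\rho]_2+\lambda^2[\nabla\rho]_4+\lambda^4[\rho]_6 .$$
Apply (2.7) to $\varphi^{3/2}\rho$, after a truncation in time which is then removed. The terms in which a derivative falls on $\varphi^{3/2}$ are bounded by $C(\lambda^2[\nabla\rho]_3+\lambda^4[\rho]_5)\le Cs_0^{-1}\mathcal M(\rho)$. So, for $s_0$ large,
$$\mathcal M(\rho)\le C\big([\psi]_3+[\mathbf K^*\rho]_3+\lambda^4[\rho\chi_{\omega'}]_6\big).$$

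Next apply (2.8) to (2.6) and divide by $\lambda^4$. We have
$$[(\partial_t-\Delta)(X\rho)]_2+[\rho]_0\le C\mathcal M(\rho),\qquad[\psi_2]_3\le C\lambda^{-2}\mathcal M(\rho),$$
and $\psi_1=\psi$ in $\omega''$. Therefore
$$\lambda^{-2}[\nabla\psi_1]_1+[\psi]_3\le C\big(\lambda^{-2}\mathcal M(\rho)+[\mathbf K\psi]_0+[\psi\chi_{\omega'}]_3\big).$$
Fix $\lambda$ large, depending on $\mu$, and then fix $s_0$. Combining the two estimates gives
$$\mathcal M(\rho)+[\nabla\psi_1]_1+[\psi]_3\le C\big([\mathbf K^*\rho]_3+[\mathbf K\psi]_0+[\rho\chi_{\omega'}]_6+[\psi\chi_{\omega'}]_3\big).\tag{2.9}$$

**Step 2.** We remove the last term by the method of [6]. Take $\zeta\in C_c^\infty(\omega'')$ with $0\le\zeta\le1$ and $\zeta=1$ in $\omega'$, and put $u=\zeta\varphi^3e^{-2s\alpha}$. Multiply the equation of $\rho$ by $u\psi$. Since $\omega''\cap\mathcal O=\emptyset$,
$$\iint u\psi^2=\iint\rho\big((u_t-\Delta u)\psi-2\nabla u\cdot\nabla\psi_1-u\mathbf K\psi\big)+\iint u\psi\,\mathbf K^*\rho .$$
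Here $|u_t|+|\Delta u|\le C\varphi^5e^{-2s\alpha}$ and $|\nabla u|\le C\varphi^4e^{-2s\alpha}$. For every $\epsilon>0$, Young's inequality yields
$$[\psi\chi_{\omega'}]_3\le\epsilon\big([\psi]_3+[\nabla\psi_1]_1\big)+C_\epsilon\big([\rho\chi_\omega]_7+[\mathbf K\psi]_0+[\mathbf K^*\rho]_3\big).$$
Insert this in (2.9) with $\epsilon$ small. Since $s\alpha\ge c\varphi$, the function $e^{-2s\alpha}\varphi^7$ is bounded uniformly in $h$. On $I'$ we have $e^{-2s\alpha}\ge e^{-C/h}$. The result follows. ∎

### 2.3 An estimate for a single equation

We distinguish **Case I**, the general situation of Theorem 1.1, from **Case II**, where $m>1$ and (1.4) holds.

Let $A$ be the Dirichlet operator $-\Delta$ in $L^2(\Omega)$, and write $\tilde y=y$. We make one exception. In Case II with $N\ge2$, $A$ is $-\Delta$ in $L^2(\mathbb R^N)$ and $\tilde y=\chi y$, where $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, and $\chi=1$ near the compact set $\Omega\setminus\omega_d$. A *frequency* is a value $\xi$ of the spectral variable of $\sqrt A$. Let $\Pi_{k,R}$ be the spectral projector onto the frequencies with $|\xi-k|>R$.

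**Lemma 2.2.** *There is $C_0\ge1$, depending only on $\Omega$ and $\omega_d$, such that*
$$\|y\|\le e^{C_0R}\big(\|y\|_{L^2(\omega_d)}+\|\Pi_{k,R}\tilde y\|\big)\qquad\text{for all }y\in L^2(\Omega).\tag{2.10}$$
*This holds for $R=k\ge1$ in Case I, and for $1\le R\le k$ in Case II.*

**Proof.** When $\tilde y=y$, it suffices to show that $p=y-\Pi_{k,R}y$ satisfies $\|p\|\le e^{CR}\|p\|_{L^2(\omega_d)}$.

In Case I, $p$ is a sum of eigenfunctions with frequencies at most $2R$, and this is the Lebeau–Robbiano spectral inequality [16, 17].

If $N=1$, then $p$ is a sum of $n\le CR$ exponentials $e^{i\xi x}$ with $\xi$ real. The Turán–Nazarov inequality [21] gives $\sup_\Omega|p|\le(C|\Omega|/|G|)^{n-1}\sup_G|p|$ for every $G\subset\Omega$ of positive measure. Take for $G$ the part of $\omega_d$ where $|p|^2\le2\|p\|^2_{L^2(\omega_d)}/|\omega_d|$. Its measure is at least $|\omega_d|/2$.

In the remaining case we use Kovrijkine's theorem [14]. It states that if $G\subset\mathbb R^N$ fills half of every axis-parallel cube of side $a$, and $p$ has its Fourier transform supported in a cube of side $b$, then $\|p\|_{L^2(\mathbb R^N)}\le e^{C(1+ab)}\|p\|_{L^2(G)}$ with $C=C(N)$.

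By convexity, a sphere meets a cube of side $a$ in a set of area at most $2Na^{N-1}$. So $G=\{\xi\in\mathbb R^N:||\xi|-k|>R\}$ is admissible with $a=8NR$. Taking $p=\widehat{\chi y}$ gives $\|\chi y\|\le e^{CR}\|\Pi_{k,R}\tilde y\|$. Finally, $\|y\|\le\|\chi y\|+\|y\|_{L^2(\omega_d)}$. ∎

We now fix the parameters
$$H=8C_0,\qquad\delta=\frac1{16H},\qquad t_1=\Big(\frac\sigma{\log M}\Big)^{1/m},\qquad R_*=\frac{\sigma}{4C_0(8\tau)^m},$$
where $\tau$ is chosen, together with a frequency $k_*$, as follows.

- In Case I, $R_*^2t_1=8MT$ and $k_*=R_*$. Then $1/\tau\asymp\Phi(M)$.
- In Case II, $\delta R_*\tau=\log M$ and $k_*=MR_*$. Then $1/\tau\asymp\Psi(M)$.

In both cases $\tau/t_1\to0$ as $M\to\infty$. For large $M$,
$$k_*^2t_1\ge8MT,\qquad\delta R_*\tau\ge2.\tag{2.11}$$
When $m=1$, the second inequality requires $\sigma\ge64C_0/\delta$, which we include in the choice of $\sigma_0$. Also, for large $M$,
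$$\kappa\le1\ \text{ on }[T-t_1,T),\qquad\kappa(t)\le e^{-\sigma/(2(T-t)^m)}\le e^{-2C_0R_*}\ \text{ on }[T-8\tau,T).\tag{2.12}$$

The next estimate is the source of both rates. Its constant is much smaller than the factor $e^{MT}$ given by the energy inequality.

**Proposition 2.3.** *Let $M$ be large, $0\le T_0\le T/2$ and $T-4\tau\le T_*\le T$. Let $y\in W$ on $(T_0,T_*)$ and $b\in L^2(T_0,T_*)$ satisfy*
$$\|(y_t-\Delta y)(t)\|\le\kappa(t)\|y(t)\|+(1+\kappa(t))\,b(t).$$
*Then, with $C_2=2/\delta^2$,*
$$\|y(T_*)\|\le e^{C_2/\tau}D,\qquad D:=\|y(T_0)\|+\|y\|_{L^2((T_0,T_*)\times\omega_d)}+\|b\|_{L^2(T_0,T_*)}.$$

**Proof. Step 1. The weight.** Let $k(r)$ solve
$$k'=\delta k\min(k,R_*),\qquad k(0)=\frac1{\delta\tau},$$
until it reaches $k_*$, and let it be constant afterwards. By (2.11), it reaches $R_*$ at $r=\tau-1/(\delta R_*)\in[\tau/2,\tau]$. Hence $k=k_*$ for $r\ge2\tau$.

For $0\le r\le r_1:=t_1/2$, set
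$$\Theta(r)=\int_0^rk^2,\qquad Y(r)=e^{-\Theta(r)}y(T_*-r),\qquad Z=\max_{[0,r_1]}\|Y\| .$$
By (2.12),
$$Y'=(-\Delta-k^2)Y+G,\qquad\|G(r)\|\le\kappa(T_*-r)Z+2e^{-\Theta(r)}b(T_*-r).\tag{2.13}$$
Since $k'\le\delta k^2$, we have $\Theta(r)\ge(k(r)-k(0))/\delta$.

**Step 2. Estimate on $[0,2\tau]$.** Fix $r_0\in[0,2\tau]$ and put
$$k_0=k(r_0),\quad R_0=\min(k_0,R_*),\quad h=\frac H{k_0}\le\frac\tau{16},\quad L=[r_0-h,r_0+2h]\cap[0,\infty).$$
From $|(1/k)'|\le\delta$ we get $k_0/2\le k\le2k_0$ on $L$. It follows that, on $L$,
$$|k-k_0|\le4\delta k_0R_0\cdot2h=R_0/2,\qquad e^{-\Theta}\le\beta:=e^{1/(\delta^2\tau)-8Hk_0}.$$
Thus (2.12) and (2.13) give
$$\int_L\|G\|\le e^{-2C_0R_0}Z+2\beta D,\qquad\|Y\|_{L^2(L\times\omega_d)}\le\beta D.\tag{2.14}$$

The function $\tilde Y$ solves $\tilde Y'=(A-k^2)\tilde Y+\tilde G+G_1$. Here $G_1=0$, except when $\tilde Y=\chi Y$, in which case $G_1=[\Delta,\chi]Y$ and $\|G_1\|_{H^{-1}}\le C\|Y\|_{L^2(\omega_d)}$.

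If $|\xi-k_0|>R_0$, then $\xi^2-k^2$ has the sign of $\xi-k_0$ throughout $L$, and
$$\gamma(\xi):=\min_L|\xi^2-k^2|\ge\frac{k_0R_0}4,\qquad h\gamma(\xi)\ge2C_0R_0,\qquad1+\xi^2\le6k_0^2\gamma(\xi).$$

Let $r\in[r_0,r_0+h]$. We integrate the equation from $r+h$ down to $r$ for the frequencies $\xi>k_0+R_0$, and from $r-h$ up to $r$ for the frequencies $\xi<k_0-R_0$. The latter exist only if $k_0>R_*$, and then $r_0\ge\tau/2\geq h$, so that $r-h\in L$. In both integrations the propagator decays at rate at least $\gamma(\xi)$.

The two endpoint terms contribute at most $2e^{-2C_0R_0}Z$. The source $\tilde G$ contributes at most $\int_L\|G\|$. By the Cauchy–Schwarz inequality in time and the bound on $1+\xi^2$, the source $G_1$ contributes at most $Ck_0\|G_1\|_{L^2(L;H^{-1})}$. With (2.14), we obtain
$$\|\Pi_{k_0,R_0}\tilde Y(r)\|\le3e^{-2C_0R_0}Z+Ck_0\beta D.\tag{2.15}$$

For $r_0\le r\le r_0+k_0^{-2}$, the energy inequality for the heat equation gives
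$$\|Y(r_0)\|\le e^4\Big(\|Y(r)\|+\int_L\|G\|\Big).$$
Bound $\|Y(r)\|$ by (2.10) and (2.15), then average in $r$ and use (2.14). This yields
$$\|Y(r_0)\|\le C\big(e^{-C_0R_0}Z+k_0e^{C_0R_0}\beta D\big).$$
Now $R_0\ge1/(\delta\tau)\to\infty$ and $k_0e^{C_0R_0-8Hk_0}\le1$. Hence, for large $M$,
$$\|Y(r_0)\|\le\tfrac14Z+Ce^{1/(\delta^2\tau)}D\qquad(0\le r_0\le2\tau).\tag{2.16}$$

**Step 3. Estimate on $[2\tau,r_1]$.** Here $k=k_*$, and we argue as for logarithmic convexity [1]. Expand (2.13) in Dirichlet eigenfunctions. Integrate from $2\tau$ for the frequencies at most $k_*$, and from $r_1$ for the others. All the propagators have modulus at most one, so
$$\|Y(r)\|\le\|Y(2\tau)\|+\|Y(r_1)\|+r_1Z+2D .$$
For large $M$, the energy inequality on $(T_0,T_*)$ gives $\|y(t)\|\le e^{2MT}D$. By (2.11),
$$\|Y(r_1)\|\le e^{-k_*^2t_1/4+2MT}D\le D .$$
Since $r_1\to0$, these bounds and (2.16) give $Z\le\frac12Z+Ce^{1/(\delta^2\tau)}D$. As $y(T_*)=Y(0)$, the proof is complete. ∎

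### 2.4 Observability and null controllability

**Proposition 2.4.** *Under the assumptions of Theorem 1.1, let $\varpi(t)=e^{4C_1/(T-t)}$. For large $M$ and $K\in\mathcal A_M$, every solution of (2.3) satisfies*
$$\|\rho(0)\|+\|\varpi^{-1}\psi\|_{L^2((0,T)\times\mathcal O_d)}\le e^{C/\tau}\mathcal N,\qquad\mathcal N:=\|\rho\|_{L^2((0,T)\times\omega)}.\tag{2.17}$$

**Proof.** For $n\ge-1$, set
$$d_n=2^{-n}\tau,\qquad I_n=(T-2d_n,T-d_n),\qquad a_n=\|(\rho,\psi)\|_{L^2(I_n\times\Omega)}.$$

**Step 1.** We estimate what happens before $I_0$ in terms of $a_0$. Choose $t'\in I_0$ with $\|\rho(t')\|^2+\|\psi(t')\|^2\le a_0^2/\tau$. By (2.5),
$$E(t')\le a_0^2/\tau.\tag{2.18}$$

Let $\psi_b$ solve (1.1) with $K=0$, $z^0=0$, $f=0$ and $v=-\mu^{-1}B^*\rho$. Then $\|\psi_b\|_{L^2((0,t')\times\Omega)}\le CE(t')^{1/2}$. The difference $y=\psi-\psi_b$ belongs to $W$, vanishes at $t=0$, and solves $y_t-\Delta y=-\mathbf Ky-\mathbf K\psi_b$. Also $\|y\|_{L^2((0,t')\times\omega_d)}\le CE(t')^{1/2}$. Proposition 2.3, with $T_0=0$ and $b=\|\psi_b\|$, gives
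$$\|y(t)\|\le Ce^{C_2/\tau}E(t')^{1/2}\qquad(t\in I_{-1}).$$
Since $\kappa\le1$ on $[T-4\tau,T)$, the energy inequality gives $\|\rho(t)\|\le C(\|\rho(t')\|+E(t')^{1/2})$ on $I_{-1}$. Thus, for large $M$,
$$a_{-1}\le e^{2C_2/\tau}a_0.\tag{2.19}$$

The function $\kappa$ is symmetric about $T/2$. So Proposition 2.3 also applies to $y(t)=\rho(T-t)$, with $T_0=T-t'$, $T_*=T$ and $b(t)=\|\psi(T-t)\|_{L^2(\mathcal O_d)}$. It gives
$$\|\rho(0)\|\le e^{C_2/\tau}\big(\mathcal N+2\tau^{-1/2}a_0\big).\tag{2.20}$$

**Step 2.** For $n\ge0$, apply Proposition 2.2 on $(T-\frac52d_n,T-\frac12d_n)$, whose middle half is $I_n$. By (2.12),
$$a_n\le e^{C_1/d_n}\big(\mathcal N+\varepsilon_n(a_{n-1}+a_n+a_{n+1})\big),\qquad\varepsilon_n=e^{-\sigma/(2(3d_n)^m)}.$$
The number $\Lambda=\sup_{n\ge0}e^{-C_1/d_n}a_n$ is finite. Using (2.19) for $n=0$, we find
$$\Lambda\le\mathcal N+3\Lambda\sup_{n\ge0}\varepsilon_ne^{2(C_1+C_2)/d_n}.$$
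The last supremum tends to zero with $\tau$ if $m>1$, or if $m=1$ and $\sigma>12(C_1+C_2)$. This completes the choice of $\sigma_0$. For large $M$ we obtain $a_n\le2e^{C_1/d_n}\mathcal N$ for all $n\ge0$.

Now (2.20) bounds $\rho(0)$, and (2.18) bounds $\psi$ on $(0,T-2\tau)\times\mathcal O_d$. On $I_n$ we have $\varpi^{-1}\le e^{-2C_1/d_n}$, so summing over $n\ge0$ bounds $\varpi^{-1}\psi$ on $(T-2\tau,T)\times\Omega$. ∎

**Proof of Theorem 1.1.** By (2.17), the linear form
$$\rho|_{(0,T)\times\omega}\longmapsto\int_0^T\!\!\int_{\mathcal O_d}z_d\psi-\langle z^0,\rho(0)\rangle$$
is well defined on the solutions of (2.3). Its norm is at most $e^{C/\tau}(\|z^0\|+\|\varpi z_d\|_{L^2})$. Extend it to $L^2((0,T)\times\omega)$ with the same norm and represent it by $f$. Then (2.4) gives $\langle z(T),\rho^T\rangle=0$ for every $\rho^T\in H_0^1(\Omega)$, which is (1.2). Finally, $1/\tau\asymp\Phi(M)$ in Case I and $1/\tau\asymp\Psi(M)$ in Case II. ∎

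## 3 Lower bounds for the cost

### 3.1 Construction of a kernel from an adjoint state

We choose an adjoint state first and derive the kernel from it, as in the stationary example of P. Gérard reported in [4]. The additional difficulty here is that the follower could do the expensive work in place of the leader, and this must be excluded.

Call $\rho\in\mathcal H$ *admissible* if $\rho$ and $F:=\rho_t+\Delta\rho$ are bounded and $\inf_t\|\rho(t)\|>0$. We use the same term on subintervals of $[0,T]$. For such a function, set
$$\mathcal D(t)=\frac{\|F(t)\|_\infty\|\rho(t)\|_\infty^2}{\|\rho(t)\|^3},\qquad\mathcal I=\int_0^T\frac{\|F\|}{\|\rho\|^2}\,dt,\qquad\mathcal B=\|\rho\|_{L^2((0,T)\times\omega)}+\|B^*\rho\|_{\mathcal U}.$$
Since $\|\rho\|\le|\Omega|^{1/2}\|\rho\|_\infty$, we have $\mathcal I\le C\int_0^T\mathcal D/\|\rho\|\,dt$.

**Lemma 3.1.** *Let $\rho$ be admissible, with $\mathcal B\le1$ and $6\mathcal B\mathcal I\sqrt{T/\mu}\le1$. There is a symmetric kernel $K$, of rank at most two at each time, such that*
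$$|K(t,x,\theta)|\le C\mathcal D(t),\qquad\mathcal C(K)\ge c\|\rho(0)\|-1 .$$

**Proof.** With $\phi=\rho/\|\rho\|$ and $q=F/\|\rho\|$, define
$$K(t,x,\theta)=q(t,x)\phi(t,\theta)+\phi(t,x)q(t,\theta)-\langle q(t),\phi(t)\rangle\,\phi(t,x)\phi(t,\theta).$$
The pointwise bound follows from $\|\phi\|_\infty\ge|\Omega|^{-1/2}$. Moreover $\mathbf K^*\rho=\mathbf K\rho=F$, and
$$|\langle\mathbf Ky,y\rangle|\le3\frac{\|F\|}{\|\rho\|^2}\,|\langle y,\rho\rangle|\,\|y\|\qquad(y\in L^2(\Omega)).\tag{3.1}$$

Take $z^0=\phi(0)$ and $z_d=0$, and write $P=\|\rho(0)\|$. Suppose that $f$ achieves (1.2). Then (2.1) gives
$$P\le\mathcal B(\|f\|+\|\hat v\|).\tag{3.2}$$

Let $y$ be the state produced by the same $z^0$ and $f$ with $v=0$. By (2.1), $|\langle y(t),\rho(t)\rangle|\le P+\|f\|$. The energy inequality and (3.1) therefore give
$$\sup_t\|y(t)\|\le1+\sqrt T\|f\|+3\mathcal I(P+\|f\|).$$
Since $J(f;\hat v)\le J(f;0)$, we have $\|\hat v\|\le\sqrt{T/\mu}\,\sup_t\|y(t)\|$. Inserting this in (3.2), we get
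$$P\le\|f\|+\sqrt{T/\mu}\,\big(1+\sqrt T\|f\|\big)+\tfrac12(P+\|f\|).$$
Hence $P\le C(1+\|f\|)$. ∎

Fix $g\in C_c^\infty(\Omega\setminus\overline{\omega\cup\mathcal O})$ with $\|g\|=1$. For $0<t\le1$, the Dirichlet heat semigroup satisfies
$$\|e^{t\Delta}g-g\|_\infty\le Ct,\qquad\|e^{t\Delta}g\|_{L^2(\omega)}+\|B^*e^{t\Delta}g\|\le Ce^{-c/t}.\tag{3.3}$$
The first bound is the maximum principle applied to $e^{t\Delta}\Delta g$. For the second, the Gaussian bound on the heat kernel shows that $e^{t\Delta}g$ and $\Delta e^{t\Delta}g=e^{t\Delta}\Delta g$ are $O(e^{-c/t})$ at a fixed distance from $\operatorname{supp}g$. A local elliptic estimate then bounds the normal derivative. Such Gaussian bounds are the classical source of lower bounds for the cost of fast controls [11, 20].

Call $w\in H^2(\Omega)\cap H_0^1(\Omega)$ *hidden* if $w=0$ in $\omega$ and $B^*w=0$. Set
$$t_*=\Big(\frac{10\sigma}{\log M}\Big)^{1/m},\qquad\text{so that}\qquad\kappa\ge M^{9/10}\ \text{ on }[t_*,T-t_*].$$
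In the rest of the paper $\tau$ is a new parameter. The next lemma reduces both theorems to a construction near $t=0$.

**Lemma 3.2.** *Suppose that for every large $M$ we are given $\tau$ with $1/M\le\tau=o(t_*)$, a time $t_e\in[t_*,3t_*]$, and an admissible function $\rho$ on $[0,t_e]$ such that:*

1. *$\rho(t)=e^{(5\tau-t)\Delta}g$ for $t\le\tau/2$. For every $t$, $\rho(t)$ is the sum of a hidden function and $\chi_0(t)e^{(5\tau-t)\Delta}g$, where $0\le\chi_0\le1$ and this last term is absent for $t\ge5\tau$.*
2. *$\mathcal D\le C\kappa$ and $\|\rho\|\ge c$ on $[0,t_e]$, and $\|\rho(t)\|\ge cM$ for $t\ge5\tau$.*
3. *$\rho(t_e)=e^{a_*}g$ with $0\le a_*\le CM$.*

*Then, for large $M$, there is a symmetric kernel of rank at most two, vanishing near $t=0$ and $t=T$, with $|K|\le C\kappa$ and $\mathcal C(K)\ge e^{c/\tau}$.*

**Proof. Step 1.** Multiply $\rho$ by $e^{c_1/\tau}$. This leaves $\mathcal D$ unchanged. By (3.3) and property 1, if $c_1>0$ is small, the contribution of $[0,t_e]$ to $\mathcal B$ tends to zero as $M\to\infty$. Also $\|\rho(0)\|\ge\frac12e^{c_1/\tau}$. Since $\kappa\le1$ on $[0,5\tau]$ and $\kappa\le M$ everywhere, property 2 gives $\mathcal D/\|\rho\|\le C$ on $[0,t_e]$.

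**Step 2.** On $[t_e,2T/3]$ put $\rho=e^{a(t)}g$. Here $a=a_*+c_1/\tau\le CM$ up to time $T/3$, and $a$ then decreases linearly to $a(2T/3)=0$. This function is hidden. It satisfies
$$\mathcal D\le C(1+|a'|)\le C\kappa,\qquad\int_{t_e}^{2T/3}\frac{\mathcal D}{\|\rho\|}\le C\int_{t_e}^{2T/3}(1+|a'|)e^{-a}\le C .$$

**Step 3.** Let $\epsilon>0$ be small. On $[2T/3,T]$ put
$$\rho=g+\zeta(t)\big(e^{(T-t)\Delta}g-g\big),$$
where $\zeta$ is continuous, equal to $0$ before $T-2\epsilon$, equal to $1$ after $T-\epsilon$, and affine in between. Then
$$F=(1-\zeta)\Delta g+\zeta'\big(e^{(T-t)\Delta}g-g\big).$$
By (3.3), $\|\rho\|\ge1/2$ and $\mathcal D\le C$ uniformly in $\epsilon$. Moreover $\mathcal D=0$ after $T-\epsilon$, and the contribution of this interval to $\mathcal B$ is at most $C\sqrt\epsilon$.

Thus $\mathcal I\le C$ uniformly in $\epsilon$ and $M$, while $\mathcal B\le C\sqrt\epsilon+o(1)$. Fix $\epsilon$ so small that Lemma 3.1 applies for large $M$. For large $M$ we also have $\kappa\ge1$ on $[2T/3,T-\epsilon]$, so $\mathcal D\le C\kappa$ on all of $(0,T)$. Lemma 3.1 gives the kernel. ∎

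Replacing $M$ by a small fixed multiple of $M$ turns $|K|\le C\kappa$ into $|K|\le\kappa/|\Omega|$, which implies $K\in\mathcal A_M$. This changes $\Phi$ and $\Psi$ only by bounded factors. It therefore remains to verify the hypotheses of Lemma 3.2 with $1/\tau\asymp\Phi(M)$, respectively $1/\tau\asymp\Psi(M)$.

**Remark 2.** The decay at $t=0$ is what makes the cost subexponential in $M$. Suppose that $\min(t,T-t)$ is replaced by $T-t$ in the definition of $\kappa$. Then Steps 2 and 3 apply with $t_e=0$ and $a=M$ on $[0,T/3]$. They give a worst cost of at least $e^{cM}$ whenever $\Omega\not\subset\overline{\omega\cup\mathcal O}$.

### 3.2 The case of a ball or a shell

We work under the assumptions of Theorem 1.2. Fix $r_0<r_1<r_2<r_3<1$ and take $g$ supported in $\{r_0<|x|<r_1\}$. We use whispering gallery modes, which Laurent and Léautaud [15] used to bound from below the cost of fast controls for the local heat equation.

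**Lemma 3.3.** *There is $\gamma>0$ such that, for every large integer $n$, there are $k\asymp n$ and a real function $w\in C^\infty(\overline\Omega)$, vanishing for $|x|\le r_1$ and for $|x|=1$, with*
$$\|w\|=1,\qquad\|w\|_\infty\le Ck^{3/8},\qquad\|(\Delta+k^2)w\|_\infty\le e^{-\gamma k}.$$

**Proof.** Let $\ell=(n+N/2-1)^2-1/4$. Let $V>0$ be the first Dirichlet eigenfunction of $-\partial_r^2+\ell r^{-2}$, normalized in $L^2(0,1)$, and let $k^2$ be its eigenvalue. A test function supported in $(1-n^{-2/3},1)$ gives
$$\|V'\|_{L^2}^2\le k^2-\ell\le Cn^{4/3}.$$
Hence $k/n\to1$ and $\|V\|_\infty\le Cn^{1/3}$.

On $(0,r_3)$ we have $V''\ge c^2n^2V$. The maximum principle gives $V(r)\le V(r_3)e^{-cn(r_3-r)}$ there. As $V$ is convex on this interval, both $V$ and $V'$ are $O(e^{-cn})$ on $(0,r_2]$, with a smaller $c$.

We next choose a real spherical harmonic $Y$ of degree $n$ with $\|Y\|_{L^2}=1$ and $\|Y\|_\infty\le Cn^{1/24}$, by a standard averaging argument. Let $Y_1,\dots,Y_d$ be an orthonormal basis in degree $n$, and let $j=12(N-1)$. The sum $d^{-1}\sum Y_i^2$ is a constant independent of $n$. By Khintchine's inequality, some choice of signs makes $Y=d^{-1/2}\sum\pm Y_i$ satisfy $\|Y\|_{L^{2j}}\le C$.

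Polynomials of degree at most $jn$ on the sphere form a rotation-invariant space of dimension at most $Cn^{N-1}$. Its reproducing kernel is constant on the diagonal, so $\|Y^j\|_\infty\le Cn^{(N-1)/2}\|Y^j\|_{L^2}$. This is the required bound.

The function $|x|^{-(N-1)/2}V(|x|)Y(x/|x|)$ solves $(\Delta+k^2)u=0$. Multiply it by a fixed smooth radial cutoff, equal to $0$ for $|x|\le r_1$ and to $1$ for $|x|\ge r_2$, and normalize. Since $\frac13+\frac1{24}=\frac38$, the result has the stated properties. ∎

**Proof of Theorem 1.2.** Apply Lemma 3.3 with $n=\lceil(M/t_*)^{1/2}\rceil$, so that $k^2t_*\asymp M$. Set $\tau=A_0k^{-1/m}$, where $A_0\geq\gamma$ is a constant with $\sigma/A_0^m\le\gamma/2$. Then
$$k^2\tau\ge\gamma k,\qquad\sigma/\tau^m\le\gamma k/2,\qquad1/\tau\asymp\Phi(M).\tag{3.4}$$
The functions $w$ and $g$ are hidden and have disjoint supports.

**Step 1. The interval $[0,t_*]$.** Let $\chi_1$ rise linearly from $0$ to $1$ on $[\tau,2\tau]$, and let $\chi_0$ fall linearly from $1$ to $0$ on $[4\tau,5\tau]$. Both are continuous, and constant outside these intervals. Put
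$$\rho=\chi_0(t)\,e^{(5\tau-t)\Delta}g+\chi_1(t)\,e^{k^2(t-3\tau)}w .$$
By (3.3),
$$\|\rho\|\asymp\max(1,e^{k^2(t-3\tau)}),\qquad\|\rho\|_\infty\le Ck^{3/8}\|\rho\| .$$
In particular, $\|\rho\|\ge ce^{2\gamma k}\ge M$ for $t\ge5\tau$.

We have $F=0$ on $[0,\tau]$. Each cutoff varies only where the exponential factor of its term is at most $e^{-k^2\tau}$ times that of the other term. Therefore
$$\frac{\|F\|_\infty}{\|\rho\|}\le C\big(\tau^{-1}k^{3/8}e^{-k^2\tau}+e^{-\gamma k}\big).$$
By (3.4), $\mathcal D\le Ck^3e^{-\gamma k}\le e^{-\sigma/\tau^m}\le\kappa$ on $[\tau,t_*]$.

**Step 2. The interval $[t_*,3t_*]$.** We now lower the frequency to zero. Write $g_p=g\cos(px_1)$. These functions are hidden. Also $\inf_{p\in\mathbb R}\|g_p\|>0$, because $\|g_p\|$ is positive, continuous, and tends to $2^{-1/2}$ at infinity.

On $[t_*,2t_*]$ put
$$\rho=e^{k^2(t-3\tau)}\big((1-s)w+sg_k\big),\qquad s=\frac{t-t_*}{t_*}.$$
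On $[2t_*,3t_*]$ put
$$\rho=e^{a(t)}g_{p(t)},\qquad p(t)=k\,\frac{3t_*-t}{t_*},\qquad a'=p^2,\qquad a(2t_*)=k^2(2t_*-3\tau).$$
We have $\|(\Delta+p^2)g_p\|_\infty\le C(1+p)$ and $\|\partial_pg_p\|_\infty\le C$. On both intervals, therefore,
$$\|F\|_\infty\le Ckt_*^{-1}\|\rho\|,\qquad\|\rho\|_\infty\le Ck^{3/8}\|\rho\| .$$
It follows that
$$\mathcal D\le Ck^{7/4}t_*^{-1}\le CM^{7/8}t_*^{-15/8}\le M^{9/10}\le\kappa .$$
The norm of $\rho$ remains larger than $M$. Finally, $\rho(3t_*)=e^{a_*}g$ with $0\le a_*\le3k^2t_*\le CM$. Lemma 3.2 applies with $t_e=3t_*$, and the theorem follows. ∎

### 3.3 The general case

In a general geometry we replace the whispering gallery mode by a chain of short-lived Gaussian wave packets. Each packet is removed once the next one dominates it. Gluing solutions that dominate in turn is a classical device in counterexamples to unique continuation; see [19] and its use in [8].

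**Proof of Theorem 1.3.** Choose three disjoint closed balls in $\Omega\setminus\overline{\omega\cup\mathcal O}$. The first contains $\operatorname{supp}g$. The other two have radius $2r$ and centres $\bar x^0,\bar x^1$. For $j\geq1$, let $\bar x^j$ be $\bar x^0$ or $\bar x^1$ according to the parity of $j$. Let $\eta_j\in C_c^\infty(B(\bar x^j,2r))$ be a cutoff, depending only on this parity, with $0\le\eta_j\le1$ and $\eta_j=1$ on $B(\bar x^j,r)$.

**Step 1. The time grid.** Let $\epsilon>0$ be a constant, to be fixed in Step 3. Define
$$\tau=(c_2\log M)^{-1/(m-1)},\qquad s_1=\tau,\qquad d_j=\epsilon s_j^m,\qquad s_{j+1}=s_j+d_j,\qquad p_j=16^j .$$
Then $\tau=o(t_*)$. Let $n$ be the first index with $s_n\ge t_*$. Since $m>1$ and $t_*\to0$, for large $M$ we have $s_{n+1}\le2t_*$ and $d_j\le d_{j+1}\le2d_j$ for $j\le n$. Hence
$$s_j^{1-m}-s_{j+1}^{1-m}\ge(m-1)d_js_{j+1}^{-m}\ge(m-1)\epsilon/2 .$$
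Summing gives $n\le1+2c_2\log M/((m-1)\epsilon)$. We choose $c_2$, depending on $\epsilon$, so small that $p_n\le M^{1/4}$ for large $M$.

**Step 2. The packets.** For $1\le j\le n$ and $t\in L_j:=[s_j-d_j/4,\ s_{j+1}+d_{j+1}/4]$, put $\ell=s_j+3d_j-t$. Then $\ell\in[d_j,4d_j]$. Define
$$W_j=d_j^{N/4}\ell^{-N/2}e^{-|x-\bar x^j|^2/(4\ell)}\cos\frac{p_j(x_1-\bar x^j_1)}{2\ell},\qquad a_j(t)=b_j+\frac{p_j^2}{4\ell}.$$
With $a_0=0$, the constants $b_j$ are determined by $a_j(s_j)=a_{j-1}(s_j)$.

The function $e^{a_j}W_j$ is a constant multiple of the real part of a backward heat kernel with complex centre. It is therefore annihilated by $\partial_t+\Delta$. Moreover,
$$\|W_j\|^2_{L^2(\mathbb R^N)}=\tfrac12(2\pi d_j/\ell)^{N/2}\big(1+e^{-p_j^2/(2\ell)}\big).$$
Thus, for large $M$,
$$\|\eta_jW_j\|\asymp1,\qquad\|W_j\|_\infty\le d_j^{-N/4},\qquad\|[\Delta,\eta_j]W_j\|_\infty\le Cp_jd_j^{-N/4-1}e^{-r^2/(16d_j)}.\tag{3.5}$$
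We also have $p_j^2/(64d_j^2)\le a_j'\le p_j^2/(4d_j^2)$. Since $p_j=16p_{j-1}$ and $d_{j-1}\ge d_j/2$ for $j\geq2$, and $a_0=0$, this gives
$$a_j'-a_{j-1}'\ge d_j^{-2}\qquad\text{for }|t-s_j|\le d_j/4,\quad 1\le j\le n.\tag{3.6}$$

Take Lipschitz cutoffs $0\le\chi_j\le1$, supported in $L_j$ and equal to $1$ on $[s_j-d_j/8,\ s_{j+1}+d_{j+1}/8]$, with $|\chi_j'|\le8/d_j$. Let $\chi_0$ equal $1$ up to $s_1+d_1/8$ and fall linearly to $0$ at $s_1+d_1/4$. On $[0,s_{n+1}]$ set
$$\rho=\chi_0\,e^{(5\tau-t)\Delta}g+\sum_{j=1}^n\chi_j\,e^{a_j}\eta_jW_j .$$

**Step 3. Estimates.** Put $s_0=0$ and $d_0=d_1$, and let $t\in[s_j,s_{j+1}]$ with $0\le j\le n$. At most two terms of $\rho$ are present, and their indices are consecutive. They have disjoint supports, up to the error $O(\tau)$ in (3.3). We have $\chi_j(t)=1$, and by (3.6) the exponent $a_j$ is the largest one present. Hence
$$\|\rho\|\asymp e^{a_j},\qquad\|\rho\|_\infty\le Cd_j^{-N/4}\|\rho\| .$$

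The function $F$ comes only from derivatives of the cutoffs. The spatial ones are estimated in (3.5). If $\chi_i'(t)\ne0$, then (3.6) gives $a_i(t)\le a_j(t)-1/(16d_j)$. The exponentials absorb all powers of $d_j$, so for large $M$,
$$\mathcal D(t)\le p_ne^{-c_3/d_j},$$
where $c_3>0$ depends only on $r$. For $t\le\tau/2$ we have $F=0$, and for $t\ge\tau/2$ we have $d_j\le\epsilon(2t)^m$. Choosing $\epsilon=c_3/(2^m\sigma)$, we obtain
$$\mathcal D(t)\le M^{1/4}e^{-\sigma/t^m}\le\kappa(t).$$

The dominant exponent is nondecreasing in time. As $s_2\le2\tau$ and $a_1(s_2)\ge4/d_1\ge\log M$, we have $\|\rho\|\ge c$ throughout and $\|\rho\|\ge cM$ for $t\ge2\tau$. Also,
$$a_*:=a_n(s_{n+1})\le\sum_{j=1}^n\frac{p_j^2}{4d_j}\le\frac{p_n^2}{d_1}\le M .$$

**Step 4. Return to $g$.** At time $s_{n+1}$ we have $\rho=e^{a_*}w$, where $w=\eta_nW_n(s_{n+1})$. Let $t_e=s_{n+1}+t_*$. On $[s_{n+1},t_e]$ put
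$$\rho=e^{a_*}\big((1-s)w+sg\big),\qquad s=\frac{t-s_{n+1}}{t_*}.$$
This function is hidden, and $\|\rho\|\asymp e^{a_*}\ge M$. We have $1/d_n\le C\log M$ and $\|\Delta w\|_\infty\le Cp_n^2d_n^{-N/4-2}$. Hence
$$\mathcal D\le M^{1/2}(\log M)^C\le M^{9/10}\le\kappa .$$
All the hypotheses of Lemma 3.2 hold, with $1/\tau\asymp\Psi(M)$. This proves the theorem. ∎
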